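\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{When Do the Incident Radiation and the Heat Flux\\ Determine an Isotropically Scattering Medium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the incident radiation $G$ and the heat flux $F$ of one experiment, measured throughout the domain, determine scattering and emission in steady monochromatic radiative transfer with isotropic scattering and known absorption. In a slab, lit on at most one face by non-grazing radiation, the answer is topological. For a positive $H^1$ medium whose plane curve $(G,F)$ is immersed, let $N$ be the (odd) number of half turns of the tangent. If $N\le1$, the medium is locally unique. If the curve is also simple and avoids a certain half-line, the medium is unique among all bounded media. If $N\ge3$, it lies on an $(N-2)$-dimensional manifold of media with identical data. In a convex three-dimensional domain with zero inflow and smooth absorption, we prove global uniqueness for generic media in the class of $C^m$ coefficients, $m\ge10$, that vanish outside the domain. We draw consequences for physics informed neural networks in the slab.
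\end{abstract}

\section{Introduction}
In oceans, atmospheres and tissue, the optical coefficients of a medium often have to be inferred from the radiation field inside it. For steady monochromatic radiation and isotropic scattering, the \emph{radiative intensity} $u(x,\omega)$ solves
\begin{equation}\label{eq:rte}
\omega\cdot\nabla_xu+(k+\sigma)u=\sigma\av u+f,\qquad (x,\omega)\in D\times\mathbb S^2,
\end{equation}
with prescribed inflow. Here $\av\cdot$ is the mean over directions, $k$ is the \emph{absorption coefficient}, $\sigma$ is the \emph{scattering coefficient} and $f$ is the \emph{emission}. The usual observables are the \emph{incident radiation} $G=\av u$ and the \emph{heat flux} $F=\av{\omega u}$, normalized here as means.

Mishra and Molinaro \cite{MM} used physics informed neural networks (PINNs) to reconstruct $k$ from $G$. They closed by proposing to find the emission and the scattering coefficient from values of $G$ and $F$. This raises a question that precedes the choice of algorithm: \emph{do $G$ and $F$, even when known everywhere, determine $\sigma$ and $f$?} For the emission the answer is classical. Averaging \eqref{eq:rte} gives the energy balance
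\begin{equation}\label{eq:bal}
\nabla\cdot F+kG=f,
\end{equation}
known in ocean optics as Gershun's law. The scattering coefficient has dropped out of \eqref{eq:bal}. The next moment equation contains it, together with the unmeasured second moment.

The uniqueness results for internal data that we know of do not cover this problem. Bal, Jollivet and Jugnon \cite{BJJ} and Mamonov and Ren \cite{MR} recover scattering from internal data for \emph{all} illuminations. Results for \emph{one} illumination take the scattering as known: Ren and Zhong \cite{RZ} recover $k$ from $kG$, and Kraisler et al.\ \cite{KLRSZ} recover the absorption from $G$ in an evolution problem. For plane-parallel media there is a large literature on reconstruction algorithms that use internal measurements, see \cite{Gor,FFKJ}. Linearized problems with internal data have been studied microlocally for other equations \cite{KS}, and examples of non-uniqueness are known for elliptic equations \cite{Bal}.

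Taking $k$ and the inflow as known, we prove the following. None of the results requires weak scattering or small optical thickness.
\begin{itemize}
\item In a slab, lit on at most one face by non-grazing radiation, we decide local identifiability for every \emph{regular} medium. These media form an open and dense subset of the positive $H^1$ media. The criterion is an odd integer $N$ that is read off from the data. For $N\le1$ there is local uniqueness, with a Lipschitz estimate in weighted H\"older norms. For $N\ge3$ the nearby media with the same data form a manifold of dimension exactly $N-2$. Arbitrarily large $N$ occur.
\item For regular slabs we give a geometric condition on the data that ensures uniqueness among \emph{all} bounded media. It holds if $F$ is strictly monotone or $F/G$ is strictly increasing.
\item In a convex domain in $\R^3$ with zero inflow and smooth $k$, we consider $C^m$ media, $m\ge10$, that vanish outside the domain. A generic such medium shares its data with no other.
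\end{itemize}

The slab results rest on one observation: as a function of optical depth, $G+iF$ obeys the argument principle, like the boundary value of a holomorphic function. We derive this from Stieltjes continued fractions \cite{Sti}. It is a relative of the extension of nonlocal operators by Krein strings, due to Kwa\'snicki and Mucha \cite{KM}. The inverse problem then asks for the right parametrization of a given curve, as in conformal mapping. Counting solutions by winding numbers is familiar from nonlinear Riemann--Hilbert problems \cite{Weg} and from conformal rigidity \cite{HS}. We also use a nonlocal Runge approximation in the spirit of \cite{DSV,GSU} and, in three dimensions, an elementary form of Bony's paralinearization \cite{Bon}.

The slab results are stated in section \ref{sec:2} and the three-dimensional result in section \ref{sec:3}. Section \ref{sec:4} treats PINNs and section \ref{sec:5} discusses what remains open. The proofs are in the appendices.

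\section{The inverse problem in slab geometry}\label{sec:2}
\subsection{The model}
With $G=\frac12\int_{-1}^1u\,d\mu$ and $F=\frac12\int_{-1}^1\mu u\,d\mu$, we consider
\begin{equation}\label{eq:slab}
\begin{gathered}
\mu\,\partial_xu+(k+\sigma)u=\sigma G+f,\qquad (x,\mu)\in(0,1)\times(-1,1),\\
u(0,\mu)=u_b(\mu),\qquad u(1,-\mu)=0,\qquad 0<\mu<1.
\end{gathered}
\end{equation}
Throughout, $k\in H^1(0,1)$ is positive on $[0,1]$. The inflow $u_b$ is bounded, nonnegative and zero near $\mu=0$; it may vanish identically. A \emph{medium} is a pair $(\sigma,f)$ of nonnegative functions in $L^\infty(0,1)$. As $\sup\sigma/(k+\sigma)<1$, a Neumann series gives a unique bounded solution, and it is nonnegative. The \emph{data} of the medium are the curve
\[
\gamma=G+iF:[0,1]\to\C .
\]

Let $\tau(x)=\int_0^x(k+\sigma)$ be the optical depth and $L=\tau(1)$. We regard the source function $S=(\sigma G+f)/(k+\sigma)$ as a function of $t=\tau(x)$, extended by zero outside $(0,L)$. Integration along rays gives
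\begin{equation}\label{eq:rep}
\gamma(x)=(B+E*S)(\tau(x)),
\end{equation}
where
\[
E(t)=\frac12\int_0^1\Big(\frac1\mu+i\operatorname{sgn}t\Big)e^{-|t|/\mu}d\mu,\qquad
B(t)=\frac12\int_0^1(1+i\mu)u_b(\mu)e^{-t/\mu}d\mu .
\]
The function $B$ is entire, and
\begin{equation}\label{eq:E}
(\Re E)'=-\operatorname{p.v.}\frac{e^{-|t|}}{2t},\qquad (\Im E)'+\Re E=\delta_0 .
\end{equation}
In particular, convolution with $E$ maps $L^p(\R)$ to $W^{1,p}(\R)$ for $1<p<\infty$.

\subsection{The turning number of the data}
Suppose that $\sigma,f\in H^1(0,1)$ are positive on $[0,1]$. Then $S\in H^1(0,L)$ is positive on $[0,L]$. In the variable $t$ we have
\begin{equation}\label{eq:dS}
\gamma'=B'+E*dS,\qquad dS=S'\,dt+S(0)\delta_0-S(L)\delta_L ,
\end{equation}
and therefore
\begin{equation}\label{eq:log}
G'+\tfrac12S(0)\log t-\tfrac12S(L)\log(L-t)\in H^1(0,L),\qquad F'=S-G\in H^1(0,L).
\end{equation}
We call such a medium \emph{regular} if $\gamma'$ has no zero in $(0,1)$. By \eqref{eq:log}, the unit tangent then extends continuously to $[0,1]$, with end values $1$ and $-1$. We write
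\[
\gamma'/|\gamma'|=e^{iT},\qquad T\in C[0,1],\qquad T(0)=0,\qquad T(1)=N\pi ,
\]
and call the odd integer $N$ the \emph{turning number}.

\begin{lemma}\label{lem:reg}
Regular media are open and dense among the positive $H^1$ media, and $N$ is locally constant on them. With $u_b=0$ and suitable constants $k$, there are regular media with arbitrarily large $N$.
\end{lemma}

\subsection{Uniqueness and non-uniqueness}
In the first theorem the competing medium is merely bounded.

\begin{theorem}\label{thm:uni}
Let $(\sigma,f)$ be a regular medium with $N\le1$, and let $(\tilde\sigma,\tilde f)$ be any medium with the same data. Then the two media coincide in each of the following cases.
\begin{itemize}
\item[(i)] Their optical depths satisfy $\|\tilde\tau-\tau\|_\infty<\eps$, where $\eps>0$ is independent of $(\tilde\sigma,\tilde f)$.
\item[(ii)] The curve $\gamma$ is injective and does not meet the half-line $\gamma(1)-(0,\infty)$.
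\end{itemize}
For a regular medium, both $N\le1$ and (ii) hold if $F$ is strictly monotone or $F/G$ is strictly increasing.
\end{theorem}

The second theorem needs H\"older spaces adapted to the boundary. On an interval $(0,L)$, put
\[
d(t)=\min\{t,L-t\},\qquad w(t)=\log\frac{L^2}{t(L-t)},\qquad I_t=\big[t-\tfrac12d(t),\,t+\tfrac12d(t)\big],
\]
and define the Banach algebra $X$ and the Banach space $Y$ by the norms
\begin{gather*}
\|h\|_X=\sup_t|h|_t,\qquad |h|_t=\sup_{I_t}|h|+d(t)^{1/4}[h]_{C^{1/4}(I_t)},\\
\|G+iF\|_Y=|G(0)+iF(0)|+\|G'/w\|_X+\|F'\|_X .
\end{gather*}
Passing from $x\in(0,1)$ to the optical depth of a regular medium gives equivalent norms.

\begin{theorem}\label{thm:dim}
Let $(\sigma,f)$ be a regular medium with turning number $N$.
\begin{itemize}
\item[(i)] If $N\le1$, there are $\eps,C>0$ such that every medium with $\|\tilde\sigma-\sigma\|_X<\eps$ and data $\tilde\gamma\in Y$ satisfies
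\[
\|\tilde\sigma-\sigma\|_X+\|\tilde f-f\|_X\le C\|\tilde\gamma-\gamma\|_Y .
\]
\item[(ii)] If $N\ge3$, the coefficients $\tilde\sigma$ near $\sigma$ in $X$ for which $(\tilde\sigma,f)$ has the data $\gamma$ form a real-analytic manifold of dimension $N-2$.
\end{itemize}
In particular, the medium is locally identifiable if and only if $N\le1$.
\end{theorem}

\begin{remark}
Suppose that $G'$ has finitely many zeros and changes sign at each. Counting vertical tangents shows that $N$ is a sum over the extrema of $G$. A maximum with net emission ($f>kG$) and a minimum with net absorption ($f<kG$) each count $+1$, and any other extremum counts $-1$. Thus two emitting peaks separated by one absorbing trough already give $N=3$.
\end{remark}

\begin{remark}
The diffusion approximation $F=-G'/(3(k+\sigma))$ yields $\sigma$ at every point where $F\neq0$. It therefore misses the non-uniqueness in Theorem \ref{thm:dim}, which by Lemma \ref{lem:reg} survives small $H^1$ perturbations of the medium.
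\end{remark}

\section{The inverse problem in three space dimensions}\label{sec:3}
Let $D\subset\R^3$ be bounded, open and convex, and let $k\in C^\infty(\R^3)$ be positive. We consider \eqref{eq:rte} with zero inflow. Let $\mathcal M^m$ be the complete metric space of pairs $(\sigma,f)$ of nonnegative $C^m(\R^3)$ functions that vanish outside $D$.

\begin{theorem}\label{thm:3d}
Let $m\ge10$. There is a dense $G_\delta$ subset of $\mathcal M^m$ such that, for each $(\sigma,f)$ in it, no other element of $\mathcal M^m$ produces the same $G$ and $F$ in $D$.
\end{theorem}

\begin{remark}
The competitor need not be generic, nor close to $(\sigma,f)$. The proof uses the components of $F$ transverse to the wave vector of an oscillation in the medium. These components carry no information in a slab.
\end{remark}

\section{Consequences for PINNs}\label{sec:4}
Following \cite{MM}, one represents the intensity and the unknown coefficients in \eqref{eq:slab} by networks $v,\sigma^*,f^*$ and minimizes a quadrature approximation of the loss
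\[
J=\big\|\mu\partial_xv+(k+\sigma^*)v-\sigma^*\av v-f^*\big\|_{L^2}^2+\|v-u\|^2_{L^2(\Gamma_-,|\mu|d\mu)}+\big\|\av{(1+i\mu)v}-\gamma\big\|_{L^2}^2 .
\]
Here $\Gamma_-$ is the inflow boundary, on which $u$ is known. For the forward problem, \cite{MM} shows that a small loss forces a small error. For the present inverse problem, this depends on the shape of the data.

\begin{corollary}\label{cor:pinn}
Let $\gamma$ be the data of a regular medium $(\sigma,f)$ in the slab.
\begin{itemize}
\item[(i)] Assume $N\le1$ and condition (ii) of Theorem \ref{thm:uni}. Let $v_j\in C^1$, and let $\sigma_j,f_j$ be nonnegative and uniformly bounded. If $J(v_j,\sigma_j,f_j)\to0$, then $(\sigma_j,f_j)\to(\sigma,f)$ weak-$*$ in $L^\infty$, and the optical depths converge uniformly.
\item[(ii)] Assume $N\ge3$. For every $\tilde\sigma$ on the manifold of Theorem \ref{thm:dim}, there are $\tanh$ networks $v_j,\sigma_j,f_j$, with $\sigma_j,f_j$ nonnegative and uniformly bounded, such that $J\to0$ and $\sigma_j\to\tilde\sigma$ in $L^2$.
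\end{itemize}
\end{corollary}

\section{Discussion}\label{sec:5}
In a regular slab, the data themselves reveal whether the problem proposed in \cite{MM} has a locally unique solution. When it does not, exactly $N-2$ parameters are lost, and no increase in the number of sensors or in the quality of training recovers them. In the three-dimensional class of section \ref{sec:3}, a loss of uniqueness is at most exceptional. Three questions are left open.
\begin{itemize}
\item We do not decide global uniqueness when $N\le1$ but condition (ii) of Theorem \ref{thm:uni} fails. Nor do we claim smoothness up to the boundary for the alternative coefficients in Theorem \ref{thm:dim}, which are bounded and locally H\"older continuous.
\item We do not know whether the exceptional set in Theorem \ref{thm:3d} is empty. Our proof does not cover coefficients that are nonzero on $\partial D$.
\item Anisotropic kernels destroy the representation \eqref{eq:rep} and need another argument.
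\end{itemize}

\appendix
\section{An argument principle for the angular moments}\label{sec:a}
All sources in this appendix are real and compactly supported, and they may change sign.

\begin{lemma}\label{lem:wind}
Let $S\in L^p(\R)$ with $p>1$. The closed curve $W=E*S:\R\cup\{\infty\}\to\C$ has nonnegative winding number about every point not on it.
\end{lemma}
\begin{proof}
The claim is stable under uniform limits of $W$. We may thus take $S$ smooth and replace the $\mu$-integral in $E$ by a Riemann sum with distinct positive nodes $\mu_1,\dots,\mu_M$. Writing $z=-\partial_t^2$, we then have $W=g+ip$ with Schwartz functions
\[
g=R(z)S,\qquad p=-Q(z)g',\qquad R(z)=\frac1M\sum_j\frac1{1+\mu_j^2z},\qquad Q(z)=\frac{1/R(z)-1}z .
\]
Let $\mathcal S_j$ be the class of functions $c_0+\sum_{i=1}^jc_i/(z+z_i)$ with all $c_i>0$ and distinct $z_i>0$. The zeros of $R$ interlace its poles and $R(0)=1$, so partial fractions give $Q\in\mathcal S_{M-1}$. By the same interlacing, each $Q\in\mathcal S_j$ with $j\ge1$ can be written as
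\[
Q=c+\frac1{lz+1/Q_1},\qquad c,l>0,\quad Q_1\in\mathcal S_{j-1}.
\]
This is one step of the Stieltjes continued fraction.

Deform the curve first through $(g,p+sg')$, $0\le s\le c$, ending at $(g,p_1)$. Then deform it through $(g-sp_1',p_1)$, $0\le s\le l$, ending at $(g_1,p_1)$. Since $(lz+1/Q_1)p_1=-g'$, we get $p_1=-Q_1(z)g_1'$, and the procedure can be repeated. Once $Q$ is constant, the first deformation ends on the real axis.

The Jacobians of the two deformations with respect to $(t,s)$ are $(g')^2$ and $(p_1')^2$. So the whole homotopy $\Psi$ has nonnegative Jacobian. For $0\le\chi\in C_c^\infty(\C)$, Stokes' theorem gives
\[
\int_\C\chi(\zeta)\operatorname{wind}(W,\zeta)\,dA(\zeta)=\iint\chi(\Psi)\det D\Psi\,dt\,ds\ge0 .
\]
The winding number is locally constant off the curve, and the claim follows.
\end{proof}

Fix $L>0$. We call a source \emph{admissible} if it has the form $S+c\delta_L$, where $c\ge0$, $S\in L^p$ for some $p>1$, $S=0$ on $(-\infty,0)$ and $S\ge0$ on $(L,\infty)$. Its \emph{field} is $W=E*(S+c\delta_L)$. If $c>0$, then $\Re W\to+\infty$ at $L$ while $\Im W$ stays bounded. We then regard $W(L)$ as nonzero, with argument in $2\pi\Z$.

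\begin{lemma}\label{lem:int}
Let $W$ be the field of an admissible source. Suppose that $W$ has no zero in $[0,L]$, and let $\alpha$ be a continuous argument of $W$ there. If $\alpha(0)>0$, then $\alpha(L)\ge\pi$.
\end{lemma}
\begin{proof}
First let $c=0$, and suppose $\alpha(L)<\pi$. Put $W_0=E*1_{(0,L)}$ and $\widetilde W=W+\eps W_0-i\delta$. Since $\Re W_0>0$, the pairs $(\eps,\delta)$ for which $\widetilde W$ has a real zero lie on a locally absolutely continuous curve, which is a null set. Choose small $\eps,\delta>0$ off this curve. The argument of $\widetilde W$, again called $\alpha$, is now defined on $\R$. It satisfies $\alpha(0)>0$, $\alpha(L)<\pi$ and $\alpha(\pm\infty)\in-\frac\pi2+2\pi\Z$.

For $t<0$, \eqref{eq:E} gives $(\Im\widetilde W)'=-\Re\widetilde W$. So $\alpha$ can pass the value $0$ only downwards, and $\alpha(-\infty)\ge3\pi/2$. For $t>L$ we have $(\Im\widetilde W)'\ge-\Re\widetilde W$. So $\alpha$ cannot reach $\pi$ from below, and $\alpha(+\infty)\le-\pi/2$. Thus $W+\eps W_0$ winds negatively about $i\delta$, contrary to Lemma \ref{lem:wind}.

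If $c>0$, replace $\delta_L$ by $\eps^{-1}1_{(L,L+\eps)}$. The new fields converge to $W$ locally uniformly on $[0,L)$. In a small fixed neighbourhood of $L$ in $[0,L]$, they have positive real part. Hence the argument at $L$ changes by less than $\pi/2$. The first case gives $\alpha(L)>\pi/2$, and so $\alpha(L)\ge2\pi$.
\end{proof}

We need to apply this to fields with zeros. The next lemma supplies the perturbations that remove them.

\begin{lemma}\label{lem:runge}
Let $O$ be an open interval with closure in $(0,L)$, and let $K=[0,L]\setminus O$. Let $U=ic_0\sqrt t+ic_1\sqrt{L-t}+U_0$, with $c_0,c_1\in\R$ and $U_0:[0,L]\to\C$ smooth. There are fields $V$ with sources in $L^{3/2}(0,L)$ such that $V=U$ at $0$ and $L$, and $\|V-U\|_{H^1(K)}$ is arbitrarily small.
\end{lemma}
\begin{proof}
We have $\operatorname{p.v.}\int_0^\infty s^{-1/2}(t-s)^{-1}ds=0$ for $t>0$. By \eqref{eq:E}, the field of $t^{-1/2}1_{(0,L)}$ therefore differs from $2i\sqrt t$ by an element of $H^1(0,L)$. Reflection treats the other end. It thus suffices to show that the fields of sources in $L^2(0,L)$ are dense in $H^1(K;\C)$. The two end values can then be corrected with a fixed finite family of such fields.

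Given a smooth target $g+ip$, take $S=g+p'$ on $K$. There $\Re V-g=(p-\Im V)'$. So we only need the functions $\Im E*S_O$, $S_O\in C_c^\infty(O)$, to be dense in $H^2(K)$. Let a functional annihilate them, and let $\beta_-,\beta_+$ be its parts on the left and right components of $K$. Then
\[
\int_1^\infty\Big(e^{sy}\beta_+(e^{-y\,\cdot})-e^{-sy}\beta_-(e^{y\,\cdot})\Big)\frac{dy}{y^2}=0,\qquad s\in O .
\]
This is an absolutely convergent two-sided Laplace transform. By uniqueness, the entire functions $y\mapsto\beta_\pm(e^{\mp y\,\cdot})$ vanish. Hence $\beta_\pm$ annihilate all polynomials and are zero.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $W$ be the field of an admissible source $S+c\delta_L$ with $S\in L^2$. Suppose that $W=\rho e^{i\Theta}$ on $[0,L)$, with real functions $\rho\in C[0,L)$ and $\Theta\in C[0,L]$ such that $\rho(0)=\Theta(0)=0$.
\begin{itemize}
\item[(a)] If $\rho$ has a limit in $[-\infty,0)$ at $L$, then $\Theta(L)\ge2\pi$.
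\item[(b)] Suppose that $c=0$, $S=0$ on $(L,\infty)$, $W(L)=0$ and $\Theta(L)=N\pi$ with $N\in\Z$. If $\rho$ takes nonzero values of alternating sign at $j\ge1$ ordered points, then $j\le N-3$.
\end{itemize}
\end{lemma}
\begin{proof}
We first choose a continuous $\psi$ with $\rho\cos\psi\ge0$. In case (a), let $\psi$ start at $3\pi/2$ and decrease to $\pi$ within a neighbourhood of $L$ where $\rho<0$. In case (b), change the sign of $W$ if necessary so that the first of the $j$ values is positive. Let $\psi$ start at $\pi/2$, decrease by $\pi$ across a small neighbourhood of each of the $j$ points, and be constant in between.

With $\beta=\Theta+\psi$, we have $\Re(We^{-i\beta})\ge0$. This quantity has a positive lower bound on an open interval $I\subset(0,L)$, which we take to end at $L$ in case (a). Choose $O$ with closure in $I$. Choose $U$ as in Lemma \ref{lem:runge} such that:
\begin{itemize}
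\item $\Re(Ue^{-i\beta})$ is at least a positive multiple of $\sqrt{d(t)}$ outside $I$;
\item $U=e^{i\beta(0)}\sqrt t$ near $0$;
\item near $L$, $U=0$ in case (a) and $U=e^{i\beta(L)}\sqrt{L-t}$ in case (b).
\end{itemize}
This is possible because the prescribed factors are $\pm i$. The field $V$ of Lemma \ref{lem:runge} satisfies $|V-U|\le\eta\sqrt d$ on $K$, with $\eta$ as small as we please. For small $\eps>0$, the field $W_1=W+\eps V$ therefore satisfies $\Re(W_1e^{-i\beta})>0$ on $(0,L)$.

An $H^1$ function that vanishes at an end point is $o(\sqrt d)$ there. Hence the argument of $W_1$, chosen within $\pi/2$ of $\beta$, tends to $\beta(0)$ at $0$ and to $\beta(L)$ at $L$.

Lemma \ref{lem:runge} also gives a field $V_2$ with $V_2(0)=e^{i(\beta(0)+3\pi/4)}$, and with $V_2(L)=0$ in case (a) and $V_2(L)=e^{i(\beta(L)-3\pi/4)}$ in case (b). Near an end where $W_1$ vanishes, $V_2$ and the nonzero values of $W_1$ lie in a common open half-plane. So for small $\eps'>0$, the field $W_2=W_1+\eps'V_2$ has no zero in $[0,L]$, and it has a continuous argument $\alpha$ with
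\[
\text{(a)}\quad\alpha(0)=\tfrac{9\pi}4,\quad\alpha(L)=\Theta(L)+\pi;\qquad\qquad
\text{(b)}\quad\alpha(0)=\tfrac{5\pi}4,\quad\alpha(L)=(N-j)\pi-\tfrac\pi4 .
\]
In case (a), Lemma \ref{lem:int} for $W_2$ and $\alpha-2\pi$ gives $\alpha(L)\ge3\pi$. In case (b), the same lemma for $-W_2$ and $\alpha-\pi$ gives $\alpha(L)\ge2\pi$, so $N-j\ge3$.
\end{proof}

\section{Proofs in slab geometry}\label{sec:b}
\subsection{Proof of Theorem \ref{thm:uni}}
The unit tangent of $\gamma$ is continuous on $[0,1]$. Hence the direction of the quotient $(\gamma(x)-\gamma(y))/(x-y)$ is defined and continuous in a strip about the diagonal of $[0,1]^2$. If $\gamma$ is injective, this holds on the whole square. Let $\Theta(x,y)$ be its continuous argument with $\Theta(x,x)=T(x)$.

Since $\Theta(1,1)=N\pi\le\pi$, we have
\begin{equation}\label{eq:sec}
\Theta(1,y)<2\pi
\end{equation}
in a sufficiently thin strip. In case (ii), $\Theta(1,y)$ never lies in $2\pi\Z$, so \eqref{eq:sec} holds for all $y$.

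Number the two media so that $L_1\le L_2$. Let $S_1,S_2$ be their source functions and $x_1,x_2$ the inverses of their optical depths. In case (i), $|x_1-x_2|<\eps/\min k$ on $[0,L_1]$, so $(x_1,x_2)$ stays in the strip if $\eps$ is small. By \eqref{eq:rep}, the field $W=E*(S_2-S_1)$ satisfies
\[
W=\gamma(x_2)-\gamma(x_1)=\rho\,e^{i\Theta(x_1,x_2)}\quad\text{on }[0,L_1],
\]
where $\rho$ is continuous and has the sign of $x_2-x_1$. Its source is admissible for $L=L_1$, because $S_2\ge0$.

If $L_1<L_2$, then $\rho(L_1)<0$, and Lemma \ref{lem:alt}(a) contradicts \eqref{eq:sec}. So $L_1=L_2$. If $\rho\not\equiv0$, Lemma \ref{lem:alt}(b) gives $1\le N-3$, which is false. Hence $x_1=x_2$ and $\tilde\sigma=\sigma$. Finally $\tilde f=f$ by \eqref{eq:bal}.

For the last assertion, if $F$ is strictly monotone then $\sin T$ does not change sign. So $N=\pm1$, and (ii) is clear. If $F/G$ is strictly increasing, so is $\arg\gamma\in(-\frac\pi2,\frac\pi2)$. Then $\gamma$ is injective and $T-\arg\gamma\in[0,\pi]$, which gives $N=1$. Since $F(1)>0$, all points of the half-line in (ii) have argument greater than $\arg\gamma(1)$. \qed

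\subsection{Proof of Theorem \ref{thm:dim}}
We use the optical depth $t\in(0,L)$ of the given medium as the coordinate, and describe a competitor by $a=(k+\tilde\sigma)/(k+\sigma)$. For $\tilde\gamma=\tilde G+i\tilde F\in Y$, put
\[
\tau_a(t)=\int_0^ta,\qquad q=a\tilde G+\tilde F',\qquad
Z(t)=B(\tau_a(t))+\int_0^LE(\tau_a(t)-\tau_a(s))\,q(s)\,ds .
\]
Thus $Z$ is the moment curve of the solution of $\mu\partial_tu+au=q$ with the given inflow, and $(\Im Z)'=q-a\Re Z$. It follows that $Z=\tilde\gamma$ if and only if
\[
\mathcal N(a,\tilde\gamma):=\Big(\frac{(\Re Z-\tilde G)'}w,\ Z(0)-\tilde\gamma(0)\Big)=0 .
\]
This says precisely that $\tilde\gamma$ is the moment curve for $\tilde\sigma$ and the emission given by \eqref{eq:bal}.

\medskip\noindent\emph{Step 1: $\mathcal N$ is analytic from a neighbourhood of $(1,\gamma)$ in $X\times Y$ to $X\times\R^2$.}
Let $Hh(t)=\operatorname{p.v.}\int_0^Lh(s)(t-s)^{-1}ds$. For $t\le L/2$,
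\begin{equation}\label{eq:H}
\Big|Hh+\int_{\,\cdot}^{L/2}h(s)\frac{ds}s\Big|_t\le C\|h\|_X .
\end{equation}
To see this, use the H\"older estimate for the Hilbert transform, rescaled, where $s$ is comparable to $t$. For smaller $s$ the kernel is smooth at scale $t$. For larger $s$ use $(t-s)^{-1}+s^{-1}=t/(s(t-s))$. The other end is symmetric, so $H$ maps $X$ boundedly into $wX$.

Write $\bar a(t,s)$ for the mean of $a$ between $t$ and $s$. By \eqref{eq:E},
\[
\frac{(\Re Z)'}a=(\Re B)'(\tau_a)-\frac12H\Big(\frac qa\Big)-\frac12\int_0^L\Lambda(\cdot,s)q(s)\,ds,\qquad
\Lambda(t,s)=\frac1{t-s}\Big(\frac{e^{-\bar a|t-s|}}{\bar a}-\frac1{a(s)}\Big).
\]
We have $\partial_t\bar a=(a(t)-\bar a)/(t-s)$. Uniformly for complex $a$ near $1$ in $X$, this gives
\[
|t-s|\,|\Lambda|+|t-s|^2|\partial_t\Lambda|\le C\min\{1,(|t-s|/d(t))^{1/4}\}.
\]
These bounds imply $|\int\Lambda q\,ds|_t\le Cw(t)\|q\|_\infty$; for the difference at $t$ and $t'$, split the integral at $|t-s|=2|t-t'|$. The two components of $Z(0)$ are bounded as well. So $\mathcal N$ has a bounded complex extension whose value at each point $t$ is holomorphic. Cauchy's estimates make it holomorphic in norm.

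\medskip\noindent\emph{Step 2: the linearization.}
Let $\mathcal L=D_a\mathcal N(1,\gamma)$. For $h\in X$, put $\theta(t)=\int_0^th$. The variation of $Z$ is
\[
\dot Z=\theta B'+E*(hG)+\int_0^LE'(t-s)(\theta(t)-\theta(s))S(s)\,ds .
\]
Integrating by parts and using \eqref{eq:dS} and $F'=S-G$, we obtain
\begin{equation}\label{eq:lin}
\dot Z=\theta B'-E*(hF')+\int E(t-s)(\theta(t)-\theta(s))\,dS(s)=\theta\gamma'-E*(hF'+\theta\,dS).
\end{equation}
Differentiating the middle expression gives $(\Re\dot Z)'=G'h+\frac12H(F'h)+\mathcal Rh$, where
\[
\mathcal Rh=\theta\Re B''+\frac12\int_0^L\frac{e^{-|t-s|}-1}{t-s}F'h\,ds-\frac12\int e^{-|t-s|}\,\bar h(t,s)\,dS(s).
\]
Now $|\bar h(t,s)-\bar h(t',s)|\le C\|h\|_\infty\min\{1,|t-t'|/|t-s|\}$ and $S'\in L^2$. So $\mathcal R$ maps $L^\infty$ boundedly into the analogue of $X$ with exponent $1/2$. Since $1/w\to0$ at both ends, $w^{-1}\mathcal R$ is compact on $X$ by the Arzel\`a--Ascoli theorem.

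\medskip\noindent\emph{Step 3: a semi-Fredholm homotopy.}
Choose a smooth $0\le\chi\le1$ that equals $1$ near both ends and is supported where $G'\ne0$. For $0\le\nu\le1$, put
\[
r=(1-\nu\chi)F',\qquad A_\nu h=w^{-1}\big(G'h+\tfrac12H(rh)\big).
\]
We claim that, for some compact $K\subset(0,L)$,
\begin{equation}\label{eq:semi}
\|h\|_X\le C\big(\|A_\nu h\|_X+\sup_K|h|\big).
\end{equation}
Otherwise there are $h_j$ with $\|h_j\|_X=1$, $A_\nu h_j\to0$ in $X$, and $h_j\to0$ locally uniformly.

In the interior, cut off and apply the operator $h\mapsto G'h-\frac12H(rh)$. On the line $H^2=-\pi^2$, and commutators of $H$ with $C^{1/2}$ functions are locally compact on $C^{1/4}$. Hence $(G'^2+\pi^2r^2/4)h_j\to0$ in $C^{1/4}_{\rm loc}$. The factor is positive because the medium is regular, so $h_j\to0$ in $C^{1/4}_{\rm loc}$.

Near $t=0$, put $y=\log(L/(2t))$ and $\Phi_j(y)=\int_t^{L/2}h_j(s)\,ds/s$, so that $\Phi_j'(y)=h_j(t)$. By \eqref{eq:log} and \eqref{eq:H},
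\[
h_j=\kappa\,\frac{\Phi_j}y+e_j,\qquad |e_j|_t\le C\Big(\|A_\nu h_j\|_X+\frac1y\Big),\qquad
\kappa=\frac{r(0)}{S(0)}=(1-\nu)\Big(1-\frac{G(0)}{S(0)}\Big).
\]
Here $\kappa<1$, because $G(0)>0$. Solving this differential equation for $\Phi_j$ from a large $y_1$ gives
\[
\frac{|\Phi_j(y)|}y\le\frac{|\Phi_j(y_1)|}{y_1}+\frac1{1-\kappa}\sup_{y\ge y_1}|e_j|,\qquad y\ge y_1 .
\]
Also $\Phi_j(y_1)\to0$, and $(\Phi_j/y)'=O(1/y)$. Thus $\limsup_j\sup_{y\ge y_1+1}|h_j|_t\le C/y_1$. The end $t=L$ is treated in the same way, using $G(L)>0$. As $y_1$ is arbitrary, $\|h_j\|_X\to0$, a contradiction.

By \eqref{eq:semi}, each $A_\nu$ has closed range and finite-dimensional kernel. Its index is therefore independent of $\nu$.

\medskip\noindent\emph{Step 4: the index.}
For $\nu=1$, write $G'+i\pi r/2=Pe^{i\vartheta}$ with $P>0$. The angle $\vartheta\in C^{1/2}[0,L]$ equals $0$ near $0$ and $N\pi$ near $L$. Both $P/w$ and $w/P$ lie in $X$. With $z=Ph$, the operator $A_1$ becomes
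\[
z\longmapsto z\cos\vartheta+\pi^{-1}H(z\sin\vartheta)\qquad\text{on }wX .
\]
Near the ends this is $\pm z$ plus a smooth function, and it is exactly $\pm z$ for $z$ supported there. So its kernel and cokernel are the same as on $C^{1/4}[0,L]$.

Now complexify, multiply by $e^{i\vartheta}$, and complete $[0,L]$ to a smooth, positively oriented Jordan curve. Let $\mathcal C$ be the Cauchy singular operator of this curve, which equals $iH/\pi$ on the segment. Up to a compact term, our operator is $z\mapsto b_0z+\mathcal C(b_1z)$, with $b_0=e^{i\vartheta}\cos\vartheta$ and $b_1=-ie^{i\vartheta}\sin\vartheta$. Extend these coefficients by $1$ and $0$. The extended operator is the identity on functions that vanish on $[0,L]$, so the index is unchanged.

Noether's theorem \cite{Mus} states that, for H\"older coefficients with $b_0\pm b_1\neq0$, such an operator is Fredholm with index equal to the winding number of $(b_0-b_1)/(b_0+b_1)$. This quotient is $e^{2i\vartheta}$, so the index is $N$. The map $\mathcal N$ has two further real components. Hence
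\[
\operatorname{ind}\mathcal L=N-2 .
\]

\noindent\emph{Step 5: the kernel.}
If $\mathcal Lh=0$, then $\Re\dot Z=0$, $\dot Z(0)=0$ and $(\Im\dot Z)'=-\Re\dot Z$. So $\dot Z=0$, and \eqref{eq:lin} gives
\[
\theta|\gamma'|\,e^{iT}=E*\big(hF'+\theta S'-\theta(L)S(L)\delta_L\big)\quad\text{on }(0,L).
\]
If $\theta(L)\le0$, Lemma \ref{lem:alt} applies with $\rho=\theta|\gamma'|$ and $\Theta=T$. Indeed, $\theta$ is Lipschitz, so $\rho$ tends to zero at each end where $\theta$ vanishes.

Let $N\le1$. Part (a) of the lemma, applied to $\pm h$, forces $\theta(L)=0$. Part (b) then forces $\theta\equiv0$. So $\mathcal L$ is injective with closed range. Taylor's formula for $\mathcal N(a,\tilde\gamma)=0$ gives $\|a-1\|_X\le C\|\tilde\gamma-\gamma\|_Y$ when both differences are small. If only the first is small, the bound is trivial. The bound for $\tilde f-f$ follows from \eqref{eq:bal}. This proves (i).

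Let $N\ge3$. Suppose that the kernel elements with $\theta(L)=0$ formed a space of dimension at least $N-2$. Then we could prescribe $\theta$ freely at $N-2$ suitable points, and alternating values would contradict part (b). Hence $\dim\ker\mathcal L\le N-2$. By Step 4, $\mathcal L$ is onto and its kernel has dimension exactly $N-2$. The analytic implicit function theorem for $\mathcal N(\cdot,\gamma)$ proves (ii), since $\tilde\sigma$ is positive for $a$ near $1$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}
After rescaling $(0,L)$ to a fixed interval, $S$ depends continuously in $H^1$ on $(\sigma,f)\in H^1\times H^1$. By \eqref{eq:dS} and \eqref{eq:log}, so does $\gamma'/w$ in $C[0,1]$. Its end values are nonzero. This gives openness and the local constancy of $N$.

For density, keep $\sigma$ fixed and add $\psi=\chi(t)(c_1\cos\lambda t+c_2\sin\lambda t)$ to $S$. Here $\chi\in C_c^\infty(0,L)$ equals $1$ near a compact interval $K$ that contains all zeros of $\gamma'$ in its interior. This changes $f=(k+\sigma)S-\sigma G$ by $O(|c_1|+|c_2|)$ in $H^1$. On $K$, it changes $\gamma'$ by
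\[
c_1\big(-\tfrac\pi2\sin\lambda t+i\cos\lambda t+o(1)\big)+c_2\big(\tfrac\pi2\cos\lambda t+i\sin\lambda t+o(1)\big),\qquad\lambda\to\infty .
\]
For a large fixed $\lambda$, the two vectors are independent over $\R$. The pairs $(c_1,c_2)$ that produce a zero in $K$ then form an absolutely continuous curve. Almost every small pair therefore gives a regular medium.

For the examples, let $u_b=0$ and $S_+=(1+\frac12\cos t+\psi)1_{(0,\infty)}$. As $t\to\infty$, $(E*S_+)'$ approaches $-\frac\pi8\sin t+\frac i2(1-\frac\pi4)\cos t$, an ellipse traversed counterclockwise. Choose a small $\psi$ as above so that $(E*S_+)'$ has no zero in $(0,\infty)$. For $L=4\pi M$ with integer $M$, put $S(t)=S_+(\min\{t,L-t\})$.

On $(0,L/2]$, $(E*S)'-(E*S_+)'$ tends to zero uniformly as $M\to\infty$. By symmetry, $(E*S)'$ has no zero in $(0,L)$ for large $M$, and its argument increases by $4\pi M+O(1)$. Finally take a small constant $\sigma>0$, $k=L-\sigma$ and $f=LS-\sigma G>0$. \qed

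\subsection{Proof of Corollary \ref{cor:pinn}}
(i) Let $u_j$ solve \eqref{eq:slab} for $(\sigma_j,f_j)$, with data $\gamma_j$. Multiply the equation for $v_j-u_j$ by $v_j-u_j$ and integrate. Since $\min k>0$ and the scattering term is nonnegative, $\|v_j-u_j\|_{L^2}^2\le CJ$. So $\gamma_j\to\gamma$ in $L^2$.

Along any subsequence with a weak-$*$ limit $(\tilde\sigma,\tilde f)$, the optical depths $\tau_j$ converge uniformly, and $\sigma_jG_j+f_j\rightharpoonup\tilde\sigma G+\tilde f$ in $L^2$. For each $x$, the kernels $E(\tau_j(x)-\tau_j(\cdot))$ converge in $L^2$. Passing to the limit in \eqref{eq:rep} shows that $(\tilde\sigma,\tilde f)$ has the data $\gamma$. Theorem \ref{thm:uni} identifies it with $(\sigma,f)$.

(ii) Smooth functions are dense for the norm $\|v\|_{L^2}+\|\mu\partial_xv\|_{L^2}$, and this norm controls the traces in $L^2(|\mu|d\mu)$. Approximate the intensity for $(\tilde\sigma,f)$ in this norm. Approximate $\tilde\sigma$ and $f$ in $L^2$ by smooth, positive, uniformly bounded functions. Then $J\to0$. It remains to use the density of $\tanh$ networks in $C^1$ \cite{Pin}. \qed

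\section{Proof in three space dimensions}\label{sec:c}
For $q$ compactly supported in $x$, put
\[
u[a,q](x,\omega)=\int_0^\infty q(x-s\omega)\exp\Big(-\int_0^sa(x-r\omega)\,dr\Big)ds .
\]
We allow $q$ to depend on $\omega$ as well. The solution of \eqref{eq:rte} is $u[a,q]$ with $a=k+\sigma$ and $q=\sigma G+f$. All norms below are taken over a fixed large ball. For smooth $a$, the map $q(x)\mapsto\av{u[a,q]}$ is a pseudodifferential operator of order $-1$. Hence $G$ is smooth if $\sigma,f\in C_c^\infty(D)$.

\medskip\noindent\emph{Step 1: reduction by Baire's theorem.}
For an integer $R\ge1$, let $\mathcal B_R$ consist of those $(\sigma,f)\in\mathcal M^m$ that have the same data as some $(\tilde\sigma,f)$, where $\tilde\sigma\ge0$ vanishes outside $D$ and
\[
\|\tilde\sigma\|_{W^{m,\infty}}\le R,\qquad\|\tilde\sigma-\sigma\|_\infty\ge1/R .
\]
By \eqref{eq:bal}, these sets cover all media for which uniqueness fails. They are closed, by the Arzel\`a--Ascoli theorem and the continuity of the data under uniform convergence of the coefficients. It suffices to show that $\mathcal B_R$ contains no nonempty bounded open set $\mathcal U$.

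Suppose it does. For media in $\mathcal U$, the differences $\tilde\sigma-\sigma$ are uniformly Lipschitz. So there is a fixed finite family of closed balls in $D$ such that each difference has modulus at least $1/(2R)$ on one of them.

For each ball, the condition that $F$ does not vanish identically on it is open. It is also dense, because $F$ is linear in $f$ and is nonzero on the ball for some $0\le f\in C_c^\infty(D)$. Indeed, otherwise \eqref{eq:bal} would give $f=kG$ on the ball for all $f\in C_c^\infty(D)$, although $f\mapsto G$ is compact on $L^2$.

By dilation and mollification, media in $C_c^\infty(D)$ are dense. Fix $\chi\in C_c^\infty(D)$ equal to $1$ on all the balls. We can thus choose $(\sigma,f)\in\mathcal U$, smooth and compactly supported in $D$, with $F\not\equiv0$ on each ball and $f>0$ on $\operatorname{supp}\sigma\cup\operatorname{supp}\chi$. From now on $a,q,G,F$ refer to this medium.

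\medskip\noindent\emph{Step 2: an oscillating emission.}
Let $\psi=\sum_{n\in\Z^3\setminus\{0\}}\psi_ne^{in\cdot x}$ be real and smooth, with every $\psi_n\ne0$. Put
\[
q_\lambda=q+\delta\lambda^{-m}\chi\,\psi(\lambda x),\qquad G_\lambda=\av{u[a,q_\lambda]},\qquad f_\lambda=q_\lambda-\sigma G_\lambda .
\]
The difference $f_\lambda-f$ is $O(\delta)$ in $C^m$ and tends to zero uniformly. It is supported in a compact set on which $f>0$. So $(\sigma,f_\lambda)\in\mathcal U$ for a small fixed $\delta>0$ and all large $\lambda$.

Let $\sigma+h_\lambda$ be a corresponding competitor. Then
\begin{equation}\label{eq:same}
u[a,q_\lambda]\quad\text{and}\quad u[a+h_\lambda,\,q_\lambda+h_\lambda G_\lambda]\quad\text{have the same zeroth and first moments in }D .
\end{equation}
Along a sequence $\lambda\to\infty$, we have $h_\lambda\to h$ in $C^{m-1}$, and $h$ has no zero on one of the balls, say $D_0$. The limit $\tilde u=u[a+h,q+hG]$ has the moments $G$ and $F$. We shall show that $F=0$ on $D_0$.

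\medskip\noindent\emph{Step 3: two asymptotic formulas.}
For $n\in\Z^3\setminus\{0\}$ and $j=0,1$, put $\ell_j(g)=\lim_{\eps\downarrow0}\av{g\,(\eps+in\cdot\omega)^{-1-j}}$. These functionals are continuous on $C^3(\mathbb S^2)$, and
\begin{equation}\label{eq:ell}
\ell_0(1)=\frac\pi{2|n|},\qquad\ell_1(1)=\frac1{|n|^2},\qquad\ell_0(e\cdot\omega)=\ell_1(e\cdot\omega)=0\quad\text{for }e\perp n .
\end{equation}
If $A(\omega,s)$ is smooth and vanishes for $s$ beyond a fixed bound, then
\begin{equation}\label{eq:osc}
\av{\int_0^\infty Ae^{-i\lambda sn\cdot\omega}ds}=\frac{\ell_0(A|_{s=0})}\lambda+\frac{\ell_1(\partial_sA|_{s=0})}{\lambda^2}+O\Big(\frac{\|A\|_{C^6}}{(\lambda|n|)^3}\Big).
\end{equation}
Away from the circle $n\cdot\omega=0$, this follows by integrating by parts in $s$. Near that circle, integrate over the azimuth and let $\hat A$ be the Fourier transform in $n\cdot\omega/|n|$. The left side becomes a constant multiple of $(\lambda|n|)^{-1}\int_0^\infty\hat A(v,v/(\lambda|n|))\,dv$. Expand in the second variable and use $|\partial_s^2\hat A|\le C(1+v)^{-4}\|A\|_{C^6}$.

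Call a sequence of smooth functions $b_\lambda$ \emph{slow of order $r$} if it converges in $C^r$ and $\|b_\lambda\|_{C^{r+j}}=O(\lambda^{3j/4})$ for every $j\ge0$. This property is preserved by products, by composition with smooth functions and by integration along rays. Fix $n$ and write
\[
\{\varphi,b\}=\lambda^m\int\varphi\,b\,e^{-i\lambda n\cdot x}dx .
\]
If both entries are slow and one is supported in a fixed compact set, this is $O(\lambda^{-j})$ for every $j$.

Let $\varphi_\lambda$ be bounded in $W^{m,\infty}$ and supported in $\overline D$. After passing to a subsequence, the functions $e^{-i\lambda n\cdot x}(n\cdot\nabla/(i|n|^2))^m\varphi_\lambda$ have a weak-$*$ limit $\varphi^\sharp\in L^\infty$. For every slow $b_\lambda\to b$,
\begin{equation}\label{eq:env}
\{\varphi_\lambda,b_\lambda\}\to\int\varphi^\sharp b\,dx .
\end{equation}
Indeed, integration by parts gives this with $(1+in\cdot\nabla/(\lambda|n|^2))^mb_\lambda$ in place of $b_\lambda$. On slow sequences, a truncated Neumann series inverts this operator up to $O(\lambda^{-m-1})$ and does not change the limit.

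\medskip\noindent\emph{Step 4: expansion of the data.}
Consider any sequences $s_\lambda,p_\lambda$ that are supported in $\overline D$, bounded in $W^{m,\infty}$ and convergent in $C^{m-1}$. Let $a_\infty$ and $v$ be the limits of $k+s_\lambda$ and $v_\lambda=u[k+s_\lambda,p_\lambda]$.

Mollify at scale $\lambda^{-3/4}$, using a compactly supported kernel whose moments of orders $1,\dots,m$ vanish. The results $s_\lambda^\circ,p_\lambda^\circ$ differ from $s_\lambda,p_\lambda$ by $O(\lambda^{-3m/4})$ uniformly. They and $v^\circ_\lambda=u[k+s^\circ_\lambda,p^\circ_\lambda]$ are slow of order $m-1\ge9$. Taylor's formula gives
\[
v_\lambda=v_\lambda^\circ+u\big[k+s_\lambda^\circ,\ (p_\lambda-p_\lambda^\circ)-(s_\lambda-s_\lambda^\circ)v_\lambda^\circ\big]+O(\lambda^{-3m/2}).
\]

Let $\beta_\lambda(x,\omega)\to\beta$ be slow of order $6$, with $x$-support in a fixed compact subset of $D$. Test the last identity against $\beta_\lambda e^{-i\lambda n\cdot x}$. The term $v_\lambda^\circ$ is negligible. In the second term, Fubini's theorem moves the ray integral to the test function. This produces \eqref{eq:osc} with the amplitudes
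\[
A=\beta_\lambda(x+s\omega,\omega)\exp\Big(-\int_0^s(k+s_\lambda^\circ)(x+r\omega)\,dr\Big)\qquad\text{and}\qquad v^\circ_\lambda(x,\omega)A .
\]
Applying \eqref{eq:osc} to their $x$-derivatives shows that $\lambda^2$ times each remainder is slow of order $0$, with limit zero. The contributions of $p^\circ_\lambda$ and $s_\lambda^\circ$ to the resulting brackets are negligible. Since $3m/2>m+2$, formula \eqref{eq:env} yields
\begin{equation}\label{eq:exp}
\begin{aligned}
\lambda^{m+1}\!\int\av{v_\lambda\beta_\lambda}e^{-i\lambda n\cdot x}dx={}&\{p_\lambda,\ell_0(\beta_\lambda)\}-\{s_\lambda,\ell_0(v_\lambda^\circ\beta_\lambda)\}\\
&+\frac1\lambda\int\ell_1\big((p^\sharp-s^\sharp v)(\omega\cdot\nabla-a_\infty)\beta\big)\,dx+o(1/\lambda).
\end{aligned}
\end{equation}

We apply \eqref{eq:exp} to both intensities in \eqref{eq:same}. We have $\sigma^\sharp=0$, and the sequence $q_\lambda$ has $q^\sharp=\delta\psi_n\chi$. By \eqref{eq:osc},
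\[
G_\lambda-G=\delta\lambda^{-m-1}\chi\sum_{n'\ne0}\frac{\pi\psi_{n'}}{2|n'|}e^{i\lambda n'\cdot x}+O(\lambda^{-m-2}).
\]
For slow $b_\lambda\to b$, the Riemann--Lebesgue lemma therefore gives
\[
\{h_\lambda G_\lambda,b_\lambda\}=\{h_\lambda,Gb_\lambda\}+\frac{\ell_0(1)}\lambda\int hq^\sharp b\,dx+o(1/\lambda).
\]
In particular, the sequence $q_\lambda+h_\lambda G_\lambda$ has $p^\sharp=q^\sharp+Gh^\sharp$.

If $\beta_\lambda$ is affine in $\omega$, the two left sides in \eqref{eq:exp} agree. Write $\tilde u^\circ_\lambda$ for $v_\lambda^\circ$ of the competitor. Subtraction gives
\begin{equation}\label{eq:key}
\begin{aligned}
\big\{h_\lambda,\ell_0((\tilde u_\lambda^\circ-G)\beta_\lambda)\big\}={}&\frac1\lambda\int hq^\sharp\big(\ell_0(1)\ell_0(\beta)-\ell_1(\beta)\big)\,dx\\
&-\frac1\lambda\int h^\sharp\,\ell_1\big((\tilde u-G)(\omega\cdot\nabla-a-h)\beta\big)\,dx+o(1/\lambda).
\end{aligned}
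\end{equation}

\noindent\emph{Step 5: the transverse flux.}
Let $e\perp n$ be a real vector, and put $M_\lambda=\ell_0((\tilde u^\circ_\lambda-G)\,e\cdot\omega)$. This sequence is slow of order $6$, with limit $M=\ell_0(\tilde u\,e\cdot\omega)$. Take $\beta_\lambda=b(x)\,e\cdot\omega$ with $b\in C_c^\infty(D)$, and let $\lambda\to\infty$ in \eqref{eq:key}. We obtain $h^\sharp M=0$ in $D$.

Next let $b$ be supported where $M\ne0$, and take
\[
\beta_\lambda=b\,\Big(1-\frac{\ell_0(\tilde u_\lambda^\circ-G)}{M_\lambda}\,e\cdot\omega\Big).
\]
The left side of \eqref{eq:key} now vanishes identically, and so does the term with $h^\sharp$. By \eqref{eq:ell}, what remains is
\[
\frac{\pi^2/4-1}{|n|^2}\,\delta\psi_n\int h\chi b\,dx=0 .
\]
Hence $h\chi M=0$, and $M=0$ on $D_0$.

The real part of $M$ is a positive multiple of the integral of $\tilde u\,e\cdot\omega$ over the great circle $\omega\perp n$. As $e\perp n$ was arbitrary, $\tilde u\,\omega$ has zero integral over this circle at each point of $D_0$. The function $\tilde u$ was fixed before $n$ was chosen. So this holds for all rational directions $n$, and by continuity for all directions. Averaging over the directions gives $F=\av{\omega\tilde u}=0$ on $D_0$. This contradicts Step 1 and proves Theorem \ref{thm:3d}. \qed

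\end{document}
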